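# A Short Proof of the $5^N$ and $7^N$ Laws for Tomography and Purity Measurement from Bloch Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-qubit state can be characterized by driving each qubit with one pulse of random duration and then reading it out. Yanay and Tahan found that, for $N$ qubits and $N_{\rm tot}$ runs, this gives a variance of order $5^N/N_{\rm tot}$ for tomography and $7^N/N_{\rm tot}^2$ for the purity. We give an elementary proof, with formulas valid for all drive parameters and any number of runs per setting. The main step is that the overlap $k$ of two one-qubit estimates has $k^2-k$ independent of the readouts. This turns the second moment of the purity estimate into a sum of first moments, namely the purities of the subsystems.

## I. Introduction

Learning the state of a quantum simulator from single-qubit readouts takes exponentially many runs, and the base of the exponential decides how large a system can be studied. Randomly chosen measurement axes keep this base small [1, 2]. Yanay and Tahan [3] proposed to choose the axis of qubit $q$ with a single pulse of amplitude $g_q$, detuning $\nu_q$ and random duration. They analyzed the errors through weight tensors with up to eight multi-qubit indices. Their purity law is an "amortized" estimate, obtained by keeping the phase-coherent terms and averaging over states, and checked numerically.

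Shorter arguments exist for related measurements. The $5^N$ law is known for products of symmetric informationally complete (SIC) measurements [4], and follows from the constant norm of the single-run estimate. For the purity, Hoeffding's decomposition [5, 6] reduces the problem to the mean square overlap of two such estimates. Stricker *et al.* [7] bound it for SIC measurements, where each one-qubit overlap takes two values, and show that $O(3^N)$ runs suffice. For Pauli and Clifford measurements one can sum over pairs of Pauli strings [8], whose covariances are known explicitly [2, 9]. The closest result is that of Huang, Wang and Xu [10, Prop. 7], who use 3-design identities to show that $O(\sqrt{7.5}^{\,N})$ runs suffice in the worst case. They treat isotropic axes and one run per setting.

Here we obtain the mean square overlap exactly from unbiasedness and a scalar identity, Eq. (16). The argument needs no design identities, operators on several copies, or sums over pairs of Pauli strings, and it does not require isotropy.

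Suppose that $N_U$ random settings are each measured $N_M$ times, so that $N_{\rm tot}=N_UN_M$. Write $\operatorname{avg}$ for the average over the states $V\rho V^\dagger$ with $V$ Haar distributed. This is our precise meaning of "amortized", and it covers all three ensembles simulated in Ref. [3]. We prove that the estimates of $\rho$ and of $\mu=\operatorname{Tr}\rho^2$ are unbiased, and that at the optimal point $g_q^2=2\nu_q^2$, for fixed $N_M$ and $N\to\infty$,

$$
\Delta_{\rm tom}^2\equiv\sum_{\vec a,\vec b}|\Delta\rho_{\vec a\vec b}|^2=(1+o(1))\frac{5^N}{N_{\rm tot}}\qquad\text{for every state,}\tag{1}
$$

$$
\operatorname{avg}\,(\Delta\mu)^2=(2+o(1))\frac{7^N}{N_{\rm tot}^2}\qquad\text{for every spectrum, if }1\ll N_U\ll(7/2)^N.\tag{2}
$$

The range in Eq. (2) contains $N_{\rm tot}\sim\sqrt7^{\,N}$, where the error becomes small. The average cannot be dropped, since pure product states give $7.5^N$. Both laws follow from formulas that hold at every size and detuning: Eqs. (12)–(15) for tomography, and Eqs. (7) and (18)–(21) for the purity.

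Section II reduces the two variances to properties of a single run. Sections III and IV evaluate these and complete the proof. Section V carries it over to a drive shared by all qubits. Appendix A, which the proof does not use, derives the subleading amortized terms of Ref. [3] at the optimal point.

## II. Variances for Random Unitaries

We regard Hermitian operators as real vectors with inner product $X\cdot Y=\operatorname{Tr}XY$. Thus $|X|^2=\sum|X_{\vec a\vec b}|^2$ and $\mu=|\rho|^2$. For real matrices, $\operatorname{tr}$ is the trace and $\preceq$ the positive semidefinite order.

Suppose that each run returns a vector $R$ with $\mathbb ER=\rho$. Let $\langle R\rangle$ be its mean over the readouts at a fixed setting. Draw $N_U\ge2$ independent settings, and let $Y_i$ be the mean of the $N_M\ge1$ vectors obtained at the $i$th. The estimates are

$$
\tilde\rho=\frac1{N_U}\sum_iY_i,\qquad \tilde\mu=\frac1{N_U(N_U-1)}\sum_{i\ne j}Y_i\cdot Y_j,\tag{3}
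$$

and both are unbiased. Let $C$ and $C_U$ be the covariance matrices of $R$ and $\langle R\rangle$. By the law of total variance, $C_U\preceq C$, and each $Y_i$ has covariance

$$
\Sigma=\frac1{N_M}C+\Big(1-\frac1{N_M}\Big)C_U.\tag{4}
$$

### A. State Tomography

The mean of $|\tilde\rho-\rho|^2$ is $\operatorname{tr}\Sigma/N_U$. Hence

$$
\Delta_{\rm tom}^2=\frac{\mathbb E|R|^2-\mu+(N_M-1)\Delta_U^2}{N_{\rm tot}},\qquad \Delta_U^2\equiv\operatorname{tr}C_U=\mathbb E|\langle R\rangle|^2-\mu.\tag{5}
$$

### B. State Purity

Following Hoeffding [5], put $Z_i=Y_i-\rho$ and write

$$
\tilde\mu-\mu=\frac2{N_U}\sum_i\rho\cdot Z_i+\frac2{N_U(N_U-1)}\sum_{i<j}Z_i\cdot Z_j .
$$

The $Z_i$ are independent and centered, so all the summands are uncorrelated, and

$$
(\Delta\mu)^2=\frac{4\,\rho\cdot\Sigma\rho}{N_U}+\frac{2\operatorname{tr}\Sigma^2}{N_U(N_U-1)}.\tag{6}
$$

Let $B=\mathbb E\,RR^T=C+\rho\rho^T$, and let $\Lambda$ bound its largest eigenvalue. Define the mean square overlap

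$$
Q=\operatorname{tr}B^2=\mathbb E(R\cdot R')^2,
$$

where $R'$ is an independent copy of $R$. Since $0\preceq C_U\preceq\Sigma\preceq C\preceq B\preceq\Lambda$, we have

$$
\begin{aligned}
0&\le\rho\cdot\Sigma\rho\le\Lambda\mu,\\
0&\le\operatorname{tr}\Sigma^2-N_M^{-2}\operatorname{tr}C^2\le(1-N_M^{-2})\operatorname{tr}(CC_U)\le\Lambda\Delta_U^2,\\
0&\le Q-\operatorname{tr}C^2=2\,\rho\cdot B\rho-\mu^2\le2\Lambda\mu .
\end{aligned}
$$

Inserting these in Eq. (6) gives

$$
\left|(\Delta\mu)^2-\frac{2Q}{N_M^2N_U(N_U-1)}\right|\le\frac{4\Lambda\mu}{N_U}+\frac{2\Lambda\Delta_U^2}{N_U(N_U-1)}.\tag{7}
$$

## III. Tomography with Single-Pulse Rotations

Consider one qubit, and omit its label. In the frame of the drive, with the X axis along the drive phase, its Hamiltonian is $(g\sigma^x-\nu\sigma^z)/2$, where $g>0$ and $\nu\neq0$. A pulse of duration $t$ rotates it by $\theta=\lambda t$, with $\lambda=\sqrt{g^2+\nu^2}$. We take the angles of the qubits to be independent and uniform on the circle. This is the limit $T\to\infty$ of durations uniform in $[0,T]$ used in Ref. [3], and it is exact for durations uniform over one period.

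Use the orthonormal Bloch axes $(\nu,0,g)/\lambda$, $(0,1,0)$ and $(-g,0,\nu)/\lambda$, the last being the axis of rotation. Reading out $\sigma^z$ after the pulse measures the spin along a vector $\vec m$ on a cone. We pair it with a rescaled vector $\vec v$:

$$
\vec m=\Big(\frac g\lambda\cos\theta,\ \frac g\lambda\sin\theta,\ \frac\nu\lambda\Big),\qquad
\vec v=\Big(\frac{2\lambda}g\cos\theta,\ \frac{2\lambda}g\sin\theta,\ \frac\lambda\nu\Big).\tag{8}
$$

Averaging over $\theta$ gives

$$
\mathbb E\,\vec v\vec m^T=I,\quad \mathbb E\,\vec v\vec v^T=W,\quad \mathbb E\,\vec m\vec m^T=W^{-1},\qquad
W=\operatorname{diag}\Big(\frac{2\lambda^2}{g^2},\frac{2\lambda^2}{g^2},\frac{\lambda^2}{\nu^2}\Big).\tag{9}
$$

The length of $\vec v$ does not depend on $\theta$:

$$
|\vec v|^2=\operatorname{tr}W=9+4S,\qquad S=\frac{(g^2-2\nu^2)^2}{4g^2\nu^2}.\tag{10}
$$

At the optimal point, $S=0$ and $W=3I$.

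To the readouts $s_q=\pm1$ we assign the estimate

$$
R=\bigotimes_qR_q,\qquad R_q=\tfrac12(1+s_q\,\vec v_q\cdot\vec\sigma).
$$

This is the estimate of Ref. [3]. In the X, Y, Z axes, $\vec v=\big(\tfrac{2\nu}g\cos\theta-\tfrac g\nu,\ \tfrac{2\lambda}g\sin\theta,\ 1+2\cos\theta\big)$. Since $\sqrt{(\lambda\pm\nu)/(\lambda\mp\nu)}=(\lambda\pm\nu)/g$, the matrix elements of $R$ are the inverse map in Eq. (29) of that paper.

As the orthonormal operator basis of each qubit, take $(1,\vec\sigma)/\sqrt2$ in the axes of Eq. (8). Then $R_q$ has coordinates $(1,s\vec v)/\sqrt2$, and the projector onto the readout $s$ has coordinates $\Pi_q=(1,s\vec m)/\sqrt2$. The readouts have probability $(\bigotimes_q\Pi_q)\cdot\rho$, and $\sum_sR_q\Pi_q^T$ is the block-diagonal matrix $1\oplus\vec v\vec m^T$. Therefore

$$
\langle R\rangle=\Big[\bigotimes_q\big(1\oplus\vec v_q\vec m_q^T\big)\Big]\rho,\qquad\text{and by Eq. (9),}\qquad\mathbb ER=\rho.\tag{11}
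$$

In every run, $|R_q|^2=(1+|\vec v_q|^2)/2=5+2S_q$. Equation (5) becomes

$$
\boxed{\ \Delta_{\rm tom}^2=\frac{\prod_q(5+2S_q)-\mu+(N_M-1)\Delta_U^2}{N_{\rm tot}}.\ }\tag{12}
$$

The cost of repeating a setting follows by squaring Eq. (11):

$$
\Delta_U^2+\mu=\rho\cdot D\rho,\qquad D=\bigotimes_q\big(1\oplus(9+4S_q)W_q^{-1}\big).\tag{13}
$$

The matrix $D$ is diagonal, and at the optimal point its largest entry is $3^N$. There $\Delta_U^2\le3^N\mu$ for every state, which proves Eq. (1).

To average over states, note that the coordinate of $\rho$ along the identity is $2^{-N/2}$. The other $4^N-1$ basis operators are unitarily conjugate to one another. The squares of their coordinates therefore have a common average,

$$
\epsilon=\frac{\mu-2^{-N}}{4^N-1}\le\frac\mu{4^N}.\tag{14}
$$

Since $\operatorname{tr}W^{-1}=1$, we have $\operatorname{tr}D=\prod_q(10+4S_q)$, and so

$$
\operatorname{avg}\Delta_U^2=2^{-N}-\mu+\epsilon\Big[\prod_q(10+4S_q)-1\Big]\le\mu\prod_q\Big(\frac52+S_q\Big).\tag{15}
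$$

This is the exact form of the amortized tomography estimate of Ref. [3].

## IV. Purity with Single-Pulse Rotations

It remains to find $Q$ and $\Lambda$. The overlap of two independent runs is $R\cdot R'=\prod_qk_q$, where $k_q=\frac12(1+s_qs_q'\,\vec v_q\cdot\vec v_q')$. At fixed angles the two possible values of $k_q$ add up to one, so $k_q(k_q-1)$ is the same for both:

$$
k_q^2=k_q+c_q,\qquad c_q=\tfrac14\big[(\vec v_q\cdot\vec v_q')^2-1\big].\tag{16}
$$

By Eq. (9), $\mathbb E(\vec v_q\cdot\vec v_q')^2=\operatorname{tr}W_q^2$. Thus $\mathbb Ec_q=\gamma_q-\frac12$, where

$$
\gamma_q=\frac{1+\operatorname{tr}W_q^2}4=7+S_q\Big(6+\frac{g_q^2}{\nu_q^2}+\frac{2\nu_q^2}{g_q^2}\Big).\tag{17}
$$

Now expand over subsets $A$ of the qubits:

$$
(R\cdot R')^2=\prod_q(k_q+c_q)=\sum_A\ \prod_{q\in A}k_q\prod_{q\notin A}c_q .
$$

The angles and readouts in $A$ form two runs of the same protocol on the reduced state $\rho_A$. By Eq. (11), the first product therefore has mean $\mu_A=\operatorname{Tr}\rho_A^2$, with $\mu_\emptyset=1$. Each remaining factor $c_q$ involves only the angles of one qubit outside $A$. These angles are independent of each other and of everything recorded in $A$. Hence

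$$
\boxed{\ Q=\sum_A\mu_A\prod_{q\notin A}\Big(\gamma_q-\frac12\Big).\ }\tag{18}
$$

Since $2^{-|A|}\le\mu_A\le1$, every state satisfies

$$
\prod_q\gamma_q\le Q\le\prod_q\Big(\gamma_q+\frac12\Big).\tag{19}
$$

The maximally mixed state attains the lower bound, and pure product states attain the upper one.

Random states lie near the lower bound, because their small subsystems are almost maximally mixed [11]. Explicitly, $\mu_A$ is $2^{N-|A|}$ times the sum of the squares of the $4^{|A|}$ coordinates of $\rho$ supported in $A$. Equation (14) then gives $\operatorname{avg}\mu_A\le2^{-|A|}+\mu\,2^{|A|-N}$. Using $\gamma_q\ge7$, we find

$$
\prod_q\gamma_q\le\operatorname{avg}Q\le\prod_q\gamma_q+\mu\prod_q\frac{2\gamma_q+3}4\le\Big[1+\Big(\frac{17}{28}\Big)^N\Big]\prod_q\gamma_q.\tag{20}
$$

For $\Lambda$ we use a one-qubit form of the standard Cauchy–Schwarz bound for Pauli shadows ([2]; see also [12, Sec. 5.1]). Let $w_q$ be the largest entry of $W_q$. The inequality $(\alpha\pm\beta)^2\le(1+w_q)(\alpha^2+\beta^2/w_q)$ says that

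$$
R_qR_q^T\preceq\frac{1+w_q}2\Big(1\oplus\frac{\vec v_q\vec v_q^T}{w_q}\Big).
$$

Tensor products preserve inequalities between positive semidefinite matrices. The right-hand sides contain no readouts, so they are independent, and by Eq. (9) each has mean at most $(1+w_q)/2$. We may therefore take

$$
\Lambda=\prod_q\frac{1+w_q}2.\tag{21}
$$

At the optimal point, $\Lambda=2^N$, $\Delta_U^2\le3^N$ and $Q\ge7^N$. For every state, Eq. (7) now reads

$$
(\Delta\mu)^2=\frac{2Q\,(1+\eta)}{N_{\rm tot}^2\,(1-1/N_U)},\qquad|\eta|\le N_M^2\Big[2N_U\Big(\frac27\Big)^N+\Big(\frac67\Big)^N\Big].\tag{22}
$$

By Eq. (20), $\operatorname{avg}Q=(1+o(1))7^N$. This proves Eq. (2). ∎

Since $Q-7^N\ge0$, Markov's inequality shows that the same law holds state by state, outside an exponentially small fraction of the states of any given spectrum.

## V. Systems with a Shared Drive

Reference [3] also considers one pulse acting on all qubits, so that $\theta_q=\lambda_qt$ with a single $t$ uniform in $[0,T]$. It assumes that $\vec n\cdot\vec\lambda\ne0$ for every nonzero $\vec n\in\{-2,\dots,2\}^N$. The mean of $e^{i\vec n\cdot\vec\theta}$ then has modulus at most $2/(T|\vec n\cdot\vec\lambda|)$. As $T\to\infty$, every trigonometric polynomial of degree at most two in each angle acquires the mean it has for independent uniform angles.

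After the readouts are summed over, every function averaged in Secs. III and IV is such a polynomial. These functions are $\langle R\rangle$, $|\langle R\rangle|^2$, the terms leading to Eq. (18), and the upper bound leading to Eq. (21). For $|\langle R\rangle|^2$ this uses the constancy of $|\vec v_q|$. The results of those sections, including the variance formulas, therefore hold for a shared drive in the limit $T\to\infty$.

## VI. Discussion

Entanglement correlates the readouts of different qubits but does not affect their angles. The two laws come from one-qubit quantities that do not depend on the readout, $|R_q|^2$ and $k_q^2-k_q$. At the optimal point the first equals $5$ and the second has mean $13/2$. Adding the purity of a maximally mixed qubit to $13/2$ gives $7$, and adding that of a pure qubit gives $7.5$.

The argument of Sec. V also applies when each angle is uniform on three equally spaced values. At the optimal point the three axes are orthogonal, so the proof covers random Pauli measurements and recovers the base $7.5$ of Ref. [10]. In that case Eq. (18) can also be derived from design identities, and what we add is its derivation from Eq. (16). The base $\sqrt7$ belongs to the estimate in Eq. (3) and is not a limit on local measurements. An estimate that compares readouts within the same local Haar-random setting needs only $O(2^N)$ runs [10].

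## Appendix A: Subleading amortized terms

For large $N_U$ and $N_M$, Ref. [3] splits the purity variance into five terms $(\Delta\mu_{j,l})^2/(N_U^jN_M^l)$. The dominant coefficient is $(\Delta\mu_{2,2})^2=2(Q-\mu^2)$. The main text needed only to bound the other four. Here we find their averages at the optimal point, where $\vec v=3\vec m$.

Write $m=\vec m\cdot\vec\sigma$, $m'=\vec m'\cdot\vec\sigma$ and $x=\vec m\cdot\vec m'$, and set

$$
X_3=\mathbb E\sum_{s=\pm1}\frac{1+sm}2\otimes\Big(\frac{1+s\kappa m'}2\Big)^{\otimes2},\qquad
X_4=\mathbb E\Big(\frac{1\otimes1+\kappa\,m\otimes m'}2\Big)^{\otimes2}.
$$

By Eq. (11), the four moments we need have the form $\operatorname{Tr}[\rho^{\otimes p}X_p^{\otimes N}]$.

- **Case I:** $\vec m'=\vec m$ and $\kappa=3$. Then $p=3,4$ give $\mathbb E(R\cdot\rho)^2$ and $\mathbb E(\langle R\rangle\cdot\rho)^2$.
- **Case II:** $\vec m'$ is independent of $\vec m$ and $\kappa=9x$. Then $p=3,4$ give $\mathbb E(R\cdot\langle R'\rangle)^2$ and $\mathbb E(\langle R\rangle\cdot\langle R'\rangle)^2$.

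In case II, $3x=1+2\cos(\theta-\theta')$. Thus $\mathbb E\kappa x=3$ in both cases, while $(a,b)=(\mathbb E\kappa^2,\mathbb E\kappa^2x^2)$ is $(9,9)$ in case I and $(27,19)$ in case II.

Let $P_\pi$ permute the $p$ copies. For fixed $p$ and large dimension $d$, the Weingarten formula [13] states that

$$
\operatorname{avg}\rho^{\otimes p}=\sum_{\pi,\tau}\operatorname{Wg}(\pi\tau^{-1})\operatorname{Tr}(P_\tau\rho^{\otimes p})\,P_\pi,\qquad \operatorname{Wg}(\pi\tau^{-1})=d^{-p}\big[\delta_{\pi\tau}+O(1/d)\big].
$$

With $d=2^N$ and $|\operatorname{Tr}P_\tau\rho^{\otimes p}|\le1$, this gives

$$
\operatorname{avg}\operatorname{Tr}[\rho^{\otimes p}X_p^{\otimes N}]=\sum_\pi\big[\operatorname{Tr}P_\pi\rho^{\otimes p}+O(2^{-N})\big]\big(2^{-p}\operatorname{Tr}P_\pi X_p\big)^N .
$$

The one-qubit traces follow from $m^2=1$, $\operatorname{Tr}m=0$, $\operatorname{Tr}mm'=2x$ and $\operatorname{Tr}(mm'mm')=4x^2-2$:

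| $\pi$ | $\operatorname{Tr}P_\pi X_3$ | $\operatorname{Tr}P_\pi X_4$ |
|---|---|---|
| identity | $2$ | $4$ |
| transpositions | $1+a$ for $(23)$, otherwise $4$ | $8$ for $(12)$ and $(34)$, otherwise $2$ |
| 3-cycles | $(7+a)/2$ | $4$ |
| $(12)(34)$, $(13)(24)$, $(14)(23)$ | | $7+b$, $\ 1+a$, $\ 1+b$ |
| 4-cycles | | $(7+a)/2$ or $(7+2b-a)/2$ |

Keeping the largest entries, we obtain, uniformly in the spectrum of $\rho$,

$$
\begin{aligned}
\operatorname{avg}(\Delta\mu_{1,0})^2&=4\operatorname{avg}\big[\mathbb E(\langle R\rangle\cdot\rho)^2-\mu^2\big]&&=8\mu^2(5/8)^N+O(2^{-N}),\\
\operatorname{avg}(\Delta\mu_{1,1})^2&=4\operatorname{avg}\big[\mathbb E(R\cdot\rho)^2-\mu^2\big]&&=4\mu\,(5/4)^N+O(1),\\
\operatorname{avg}(\Delta\mu_{2,0})^2&=2\operatorname{avg}\big[\mathbb E(\langle R\rangle\cdot\langle R'\rangle)^2-\mu^2\big]&&=2\mu^2(7/4)^N+O\big((13/8)^N\big),\\
\operatorname{avg}(\Delta\mu_{2,1})^2&=4\operatorname{avg}\big[\mathbb E(R\cdot\langle R'\rangle)^2-\mu^2\big]&&=4\mu\,(7/2)^N+O\big((17/8)^N\big).
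\end{aligned}
$$

These agree with Table II of Ref. [3] at the optimal point, except that the first prefactor is $8$ rather than $4$, because two pairings contribute equally.

## References

[1] T. Brydges *et al.*, Science **364**, 260 (2019).

[2] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[3] Y. Yanay and C. Tahan, *Fourier-style quantum state tomography and purity measurement of a multi-qubit system from Bloch rotations*, arXiv:2101.05860.

[4] H. Zhu and B.-G. Englert, Phys. Rev. A **84**, 022327 (2011), arXiv:1105.4561.

[5] W. Hoeffding, Ann. Math. Statist. **19**, 293 (1948).

[6] A. Elben *et al.*, Phys. Rev. Lett. **125**, 200501 (2020), arXiv:2007.06305.

[7] R. Stricker *et al.*, PRX Quantum **3**, 040310 (2022), arXiv:2206.00019.

[8] G. Cho and D. Kim, *Shallow randomized measurement in noisy quantum devices*, arXiv:2504.15698, App. B.8.

[9] M. Hayashi, *Finite-sample selected covariance spectra in classical shadows*, arXiv:2606.00527.

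[10] Z. Huang, K. Wang and P. Xu, *Worst-case sample complexity bounds for distributed inner product estimation with local randomized measurements*, arXiv:2605.14256.

[11] E. Lubkin, J. Math. Phys. **19**, 1028 (1978).

[12] J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, *Sublinear copies suffice for fidelity estimation with Pauli measurements*, arXiv:2609.35547.

[13] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).
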